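\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\hE}{\widehat{\mathsf{E}}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Maximum likelihood is the only convergent Mean Field Games model for Bernoulli and categorical mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

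\begin{document}
\maketitle

\begin{abstract}
Aquilanti, Cacace, Camilli and De Maio introduced a Mean Field Games model for finite mixtures of Bernoulli and categorical distributions, together with an algorithm of Expectation-Maximization type whose convergence was left open. We determine the costs for which it converges. Leaving aside costs that are unable to split any data set in two, the algorithm approaches the set of solutions on every data set if and only if the game reproduces a constrained maximum likelihood estimate. This never happens for smooth costs with a positive entropy penalization, however small. For all the other costs the failure is complete, already with two populations and a random initial guess. By a choice of the data alone, the mixing weights can be made to follow any eventually periodic sequence, and the algorithm can be made to simulate any continuous scalar recurrence. There are data sets on which neither damping nor fictitious play restores convergence, and well separated mixtures of two components that no solution of the system detects.
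\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification:} 62H30, 49N80, 91A26, 37N40.}

\section{Introduction}

A finite mixture of categorical distributions is a probability measure
\begin{equation}\label{eq:mixture}
\pi(x)=\sum_{k=1}^K\alpha_k\pi_k(x),\qquad \pi_k(x)=\prod_{d=1}^D\pi_k^d(x^d),\qquad x\in\cS^D,
\end{equation}
where $\cS=\{1,\dots,S\}$, the weights $\alpha_k\ge0$ add up to one, and each $\pi_k^d$ belongs to the probability simplex $\mS\subset\R^S$. The case $S=2$ is that of Bernoulli mixtures. In cluster analysis, one fits \eqref{eq:mixture} to a data set $\mX=\{x_1,\dots,x_N\}$ and reads off the clusters from the responsibilities $\gamma_k=\alpha_k\pi_k/\pi$. The classical fitting procedure is the Expectation-Maximization (EM) algorithm \cite{dlr}, which increases the likelihood at every step.

A different approach, based on the Mean Field Games (MFG) theory of \cite{hmc,ll}, was developed by Aquilanti, Cacace, Camilli and De Maio for continuous data in \cite{accd1} and for discrete data in \cite{accd}. In the latter paper each factor $\pi^d_k$ is the invariant distribution of a population in a finite state game of the type studied in \cite{gms}. The parameters solve
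\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
V_k^d(i)=\displaystyle\min_{P_i\in\mS}\sum_{j=1}^SP_{ij}\big(c(P_{ij})+\e\log P_{ij}+F(i,\theta_k^d)+V_k^d(j)\big)-\lambda_k^d,\\[10pt]
\pi_k^d(i)=\sum_jP_{ji}\,\pi_k^d(j),\qquad \pi_k^d\in\mS,\qquad\sum_iV_k^d(i)=0,\\[6pt]
\alpha_k=\hE[\gamma_k],\qquad \alpha_k\theta_k^d=\hE[\gamma_k(x)\,T_{x^d}].
\end{array}\right.
\end{equation}
Here $\hE$ is the average over $\mX$, the vectors $T_1,\dots,T_S$ are the vertices of $\mS$, and $P$ is the optimal transition matrix. For $\e=0$ and suitable quadratic costs one recovers the EM equations. For $\e>0$ and general costs, existence of a solution is proved in \cite{accd}, and an algorithm is proposed in which the M-step of EM is replaced by the solution of the game. Two questions are left open in \cite[Section 5]{accd}: whether this algorithm converges, and how the choice of the costs affects the clustering. The second is the motivation for the model, since the freedom to choose $c$ and $F$ is what the game adds to maximum likelihood.

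We answer the first question for all the admissible costs that are able to split some data set in two, and the answer bears on the second. Let $\Phi(\theta)$ be the invariant distribution that the game returns for the frequencies $\theta$. If $\Phi(\theta)$ is always a maximum likelihood estimate within the range of $\Phi$, the method is an EM algorithm and it approaches the set of solutions. \emph{In every other case} there is a data set on which, with two populations and with probability arbitrarily close to one over the initial guess, the iterates stay away from all solutions forever. This holds simultaneously for all the ways of damping the iteration after its first step, fictitious play included (Theorem \ref{thm:main}). Smooth costs with $\e>0$ always fall in the second case. In particular the algorithm of \cite{accd}, with the costs used there, fails to converge on some data set for every $\e>0$ and every $S\ge2$.

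In the second case we prove more. The mixing weights can follow any prescribed eventually periodic sequence (Theorem \ref{thm:weights}), and the algorithm can simulate a continuous scalar recurrence of any order (Theorem \ref{thm:universal}). Moreover the defect belongs to the system \eqref{eq:MFG} and not only to the solver: there are mixtures of two almost disjoint components for which no solution distinguishes the components (Theorem \ref{thm:missed}). All these phenomena persist under small perturbations of the distribution of the data.

The mechanism is the following. Suppose that the law of a coordinate $x^d$ varies by an amount $t$ between the true classes. The information that it carries about the class of a point is of order $t^2$. If $\Phi$ is not a maximum likelihood estimate, the coordinate also produces a term of order $t$, which is the same for all the points and rewards a population for its composition. By accumulating many such coordinates we can prescribe this reward freely, and use it as a feedback control.

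The convergent case rests on the classical ascent property of EM \cite{dlr,wu}, in the form given in \cite{nh}. Our condition on $\Phi$ says that $\log\Phi$ is a proper scoring rule \cite{gr,savage}, and its role is similar to that of Bregman divergences in \cite{bmdg}. It is known that Bregman divergences are essentially the only losses minimized by the mean \cite{bgw}. This shows when the usual proof of convergence is available, but it does not exclude another Lyapunov function. To our knowledge no result of convergence or non convergence was available for \eqref{eq:MFG} with $\e>0$. Fictitious play converges in potential MFG \cite{ch}, whereas cycles in learning dynamics go back to \cite{shapley}; see \cite{mpv} for a recent mean field example with entropic regularization. In \cite{afp} replicator dynamics are shown to approximate arbitrary dynamical systems, by designing the payoffs of the game. Here the costs, the parameter $\e$, the number of populations and the law of the initial guess are fixed in advance, and only the data are chosen. The idea of obtaining complex dynamics from a gradient system through one scalar feedback appears, for parabolic equations, in \cite{fp}.

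The plan of the paper is the following. In Section \ref{sec:algorithm} we describe the algorithm. In Section \ref{sec:main} we state the characterization and treat the convergent case. In Section \ref{sec:reduced} we introduce a reduced model for high dimensional data and derive its first consequences. In Section \ref{sec:relaxed} we prove the simulation theorem and complete the characterization. Appendix \ref{sec:appendix} contains the justification of the reduced model.

\section{A short introduction to the Mean Field Games algorithm}\label{sec:algorithm}

Throughout the paper $S\ge2$ and, as in \cite{accd}, we assume that $\e>0$, that $c\in C^1([0,1])$ with $pc(p)$ convex, and that each $F(i,\cdot)$ is continuous on $\mS$. We write $\mS^\circ$ for the relative interior of $\mS$. Data sets may contain repeated points.

\subsection*{The response of a population}

Set $c_\e(p)=(pc(p))'+\e\log p$, a strictly increasing function on $(0,1]$.

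\begin{lemma}\label{lem:response}
For $\theta_k^d=\theta$ given, the first two lines of \eqref{eq:MFG} have a unique solution. Its invariant distribution $\Phi(\theta)$ is the only $p\in\mS^\circ$ such that
\begin{equation}\label{eq:foc}
c_\e(p_i)+F(i,\theta)\quad\text{does not depend on } i.
\end{equation}
The map $\Phi:\mS\to\mS^\circ$ is continuous, and every continuous map from $\mS$ to $\mS^\circ$ is obtained for some $F$.
\end{lemma}

\begin{proof}
The term $F(i,\theta)$ can be taken out of the minimum, and what remains does not depend on $i$. Hence $V$ equals $F(\cdot,\theta)$ up to a constant, which is fixed by the normalization, and this determines $\lambda$. Every row of $P$ minimizes the strictly convex function $\sum_jp_j(c(p_j)+\e\log p_j+F(j,\theta))$ on $\mS$. The minimizer is unique, hence continuous in $\theta$. It lies in $\mS^\circ$ because $c_\e(0^+)=-\infty$, so it is characterized by \eqref{eq:foc}. A stochastic matrix with equal rows has this row as its only invariant distribution. For the last assertion take $F(i,\theta)=-c_\e(\Phi_i(\theta))$.
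\end{proof}

We call $\Phi$ the \emph{response}, and we set $\psi=(\log\Phi_1,\dots,\log\Phi_S)$. The function $\psi$ is bounded and uniformly continuous.

\subsection*{The iteration}

A \emph{state} is a family $\gamma=(\gamma_1,\dots,\gamma_K)$ of nonnegative functions on $\mX$ with sum one. It determines $\alpha_k$ and $\theta_k^d$ through the last line of \eqref{eq:MFG}, then $\pi_k^d=\Phi(\theta_k^d)$, and finally the new state
\[
\Gamma_k(\gamma)=\frac{\alpha_k\pi_k}{\sum_j\alpha_j\pi_j},\qquad k=1,\dots,K.
\]
We put $\alpha_k\pi_k=0$ if $\alpha_k=0$. Since $\psi$ is bounded, $\Gamma$ is continuous on the compact set of states. The solutions of \eqref{eq:MFG} correspond to the fixed points of $\Gamma$, that is, to the zeros of the \emph{residual}
\[
\res(\gamma)=\hE\sum_k|\Gamma_k(\gamma)-\gamma_k|.
\]
Let $\gamma^{(1)}$ be the responsibilities of an initial guess $(\alpha^{(0)},\pi^{(0)})$ with positive entries. Given steps $s_h\in[0,1]$, we consider
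\begin{equation}\label{eq:scheme}
\gamma^{(h+1)}=(1-s_h)\gamma^{(h)}+s_h\Gamma(\gamma^{(h)}),\qquad h\ge1.
\end{equation}
The algorithm of \cite{accd} is the case $s_h=1$. Smaller steps give its damped versions, and $s_h=1/h$ gives fictitious play, where the state is the average of all the previous responses.

In \cite{accd} the initial weights are equal and the initial components are drawn at random. Accordingly, a \emph{random guess} means $\alpha^{(0)}_k=1/K$ with the vectors $(\pi^d_k)^{(0)}$ independent and identically distributed. Their law is fixed once and for all. We only require that it have a density on $\mS$ and that the logarithms of the entries have finite third moments. Normalized uniform random numbers are an example.

\section{A characterization of the convergent models}\label{sec:main}

\begin{definition}\label{def:costs}
The costs are \emph{separating} if
\[
(\theta-\theta')\cdot(\psi(\theta)-\psi(\theta'))>0\quad\text{for some }\theta,\theta'\in\mS.
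\]
They are \emph{of likelihood type} if
\[
\theta\cdot\psi(\theta)\ge\theta\cdot\psi(\theta')\quad\text{for all }\theta,\theta'\in\mS.
\]
\end{definition}

The second condition says that $\Phi(\theta)$ maximizes the log-likelihood $\sum_i\theta(i)\log p_i$ over $p\in\Phi(\mS)$. The first is necessary for the model to split any data set in two. Indeed, consider a solution with $K=2$ and $\alpha_1\alpha_2>0$. Then $\gamma_1$ is a strictly increasing function of $\Lambda=\log(\alpha_1\pi_1/\alpha_2\pi_2)$, and their covariance over the data is
\[
\alpha_1\alpha_2\sum_d(\theta_1^d-\theta_2^d)\cdot(\psi(\theta_1^d)-\psi(\theta_2^d)).
\]
If the costs are not separating, this number is not positive, so $\gamma_1$ is constant on $\mX$.

\begin{theorem}\label{thm:main}
Assume that the costs are separating.
\begin{itemize}
\item[(i)] If they are of likelihood type, then $\res(\gamma^{(h)})\to0$ for every data set, every $K$, every initial guess and all steps with $\sum_hs_h=\infty$. In particular every limit point of \eqref{eq:scheme} gives a solution of \eqref{eq:MFG}.
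\item[(ii)] If they are not of likelihood type, let $K=2$ and $\delta>0$. There are a data set and a number $\tau>0$ such that, with probability at least $1-\delta$ over the random guess,
\[
\res(\gamma^{(h)})\ge\tau\qquad\text{for all }h\ge2
\]
and for all sequences of steps with $s_1=1$.
\item[(iii)] If $c\in C^2((0,1))$ and $F(i,\cdot)\in C^1(\mS^\circ)$ for all $i$, the costs are not of likelihood type.
\end{itemize}
\end{theorem}

The event in (ii) does not depend on the steps, which may therefore be chosen adaptively, for instance by a line search. Part (ii) is proved in Section \ref{sec:relaxed}.

\begin{proof}[Proof of (i) and (iii)]
\textit{(i)} We follow \cite{nh}. Let $\cL(\gamma)=\hE\sum_k\gamma_k\log(\alpha_k\pi_k/\gamma_k)$, where $(\alpha_k,\pi_k)$ are determined by $\gamma$. For another state $\gamma'$, Gibbs' inequality for the weights and Definition \ref{def:costs} for the components give
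\[
\cL(\gamma')\ge\hE\sum_k\gamma_k'\log\frac{\alpha_k\pi_k}{\gamma'_k}=\hE\log\pi-\hE\KL(\gamma'\,\|\,\Gamma(\gamma)),
\]
with equality for $\gamma'=\gamma$. In particular $\cL\le0$. By the convexity of the Kullback-Leibler divergence and Pinsker's inequality,
\[
\cL(\gamma^{(h+1)})-\cL(\gamma^{(h)})\ge s_h\,\hE\KL(\gamma^{(h)}\,\|\,\Gamma(\gamma^{(h)}))\ge\tfrac12s_hr_h^2,\qquad r_h=\res(\gamma^{(h)}).
\]
Thus $\sum s_hr_h^2<\infty$ and $\liminf r_h=0$. Suppose that $r_h\ge2\tau>0$ infinitely often. Then there are infinitely many disjoint intervals $[h_1,h_2)$ on which $r_h>\tau$, with $r_{h_1}\ge2\tau$ and $r_{h_2}\le\tau$. Since the residual is uniformly continuous, the length $\sum s_hr_h$ of the path on each interval is bounded below by a positive constant. This contradicts $\sum s_hr_h^2<\infty$.

\textit{(iii)} Since $c_\e'>0$, the implicit function theorem applied to \eqref{eq:foc} shows that $\Phi\in C^1(\mS^\circ)$. Suppose that the costs are of likelihood type and let $p=\Phi(\theta)$. Then $p\cdot\psi(p)\ge p\cdot\log p$, so $\Phi(p)=p$ by Gibbs' inequality. Hence $\Phi$ is a retraction of $\mS$ onto a compact set $Z\subset\mS^\circ$, which is therefore contractible.

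The set $Z$ is a manifold without boundary, by the argument of \cite{cartan}. For $p\in Z$ the differential $\Pi=D\Phi(p)$ is a projection. The map
\[
\Xi(\theta)=\Pi(\Phi(\theta)-p)+(I-\Pi)(\theta-\Phi(\theta))
\]
satisfies $D\Xi(p)=I$ and $\Xi\circ\Phi=\Pi\circ\Xi$, so it is a chart at $p$ in which $Z$ is the range of $\Pi$. A compact manifold without boundary has nonzero top homology modulo $2$, so it is contractible only if it is a point. Thus $\Phi$ is constant, and the costs are not separating.
\end{proof}

\begin{remark}\label{rem:quadratic}
The costs used in \cite{accd} are $c(p)=-(1-p)/2$ and $F(i,\theta)=C|\theta-T_i|^2$, with $C=1/2$ in Section 3 and $C=1$ in Section 5 of that paper. Condition \eqref{eq:foc} becomes
\[
p_i+\e\log p_i=2C\theta(i)+\mathrm{const}.
\]
For $p=\Phi(T_1)$ we have $p_1>p_2$, and by symmetry $(T_1-T_2)\cdot(\psi(T_1)-\psi(T_2))=2\log(p_1/p_2)>0$. Hence case (ii) holds for all $C,\e>0$ and all $S$.
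\end{remark}

\begin{remark}
By Lemma \ref{lem:response}, the theorem covers every modification of EM in which the frequencies pass through a fixed continuous separating map into $\mS^\circ$. For $S=2$ and $0<a<1/2$, clipping the frequency to $[a,1-a]$ falls in case (i), while replacing it by $a+(1-2a)\theta$ falls in case (ii). Smoothing by a Dirichlet prior is not of this form, since its strength depends on $\alpha_k$.
\end{remark}

\section{A reduced model for high dimensional data sets}\label{sec:reduced}

\emph{From now on $K=2$ and the costs are separating and not of likelihood type.} We identify a state with $w=\gamma_1$ and write $\Gamma(w)$ for $\Gamma_1(\gamma)$. Exchanging the labels of the populations replaces $w$ by $1-w$ and commutes with $\Gamma$.

\begin{definition}
A \emph{design} is a finite set $\cA$ of classes, with masses $m_a>0$, positions $\varphi_a\in\R^r$ and rewards $\beta_a\in\R$, such that
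\begin{equation}\label{eq:centered}
\sum_am_a=1,\qquad\sum_am_a\varphi_a=0,\qquad\sum_am_a\beta_a=0.
\end{equation}
\end{definition}

For $\bar w\in[0,1]^{\cA}$, to be thought of as the share of each class in the first population, we set
\[
\alpha=\sum_am_a\bar w_a,\qquad u=\sum_am_a\varphi_a\bar w_a,\qquad b=\sum_am_a\beta_a\bar w_a.
\]
If $0<\alpha<1$, the \emph{preference} of the class $a$ for the first population is
\begin{equation}\label{eq:preference}
\Delta_a(\bar w)=\varphi_a\cdot u+b-\kappa|u|^2\frac{1-2\alpha}{\alpha(1-\alpha)}.
\end{equation}
The constant $\kappa\in\R$ is defined in \eqref{eq:kappa}. It does not depend on the design, and its value plays no role. To describe the effect of a random guess, we introduce the vectors
\begin{equation}\label{eq:ea}
e_a=\sum_{a'}m_{a'}(\varphi_a\cdot\varphi_{a'}+\beta_{a'})\varphi_{a'}
\end{equation}
and, for $B\subset\cA$ and a standard Gaussian vector $\zeta$ in $\R^r$, the number
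\[
p_B=\mathbb P\big(e_a\cdot\zeta>0\text{ for all }a\in B,\ \ e_a\cdot\zeta<0\text{ for all }a\notin B\big).
\]
The next result, proved in Appendix \ref{sec:appendix}, shows that every design is realized by a data set.

\begin{proposition}\label{prop:reduction}
Given a design, a set $B\subset\cA$ and $\eta\in(0,1/2)$, there are an integer $D$ and product measures $\sP_a$, $a\in\cA$, with full support in $\cS^D$, with the following properties. Let $\mX$ be any data set whose empirical law is sufficiently close to $\sP=\sum_am_a\sP_a$, so that in particular it contains every point of $\cS^D$. For a state $w$, let $\bar w_a=\sE_a[w]$ be its mean under $\sP_a$.
\begin{itemize}
\item[(i)] For every state $w$ with $\eta\le\alpha(\bar w)\le1-\eta$ and every class $a$,
\[
\Delta_a(\bar w)\ge\eta\ \Longrightarrow\ \overline{\Gamma(w)}_a>1-\eta,\qquad
\Delta_a(\bar w)\le-\eta\ \Longrightarrow\ \overline{\Gamma(w)}_a<\eta.
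\]
\item[(ii)] With probability at least $2p_B-\eta$ over the random guess, and up to an exchange of labels, $|\overline{\Gamma(w^{(1)})}_a-\mathbf 1_B(a)|<\eta$ for all $a$.
\item[(iii)] If $\varphi_a\ne\varphi_{a'}$, there is $E\subset\cS^D$ with $\sP_a(E)>1-\eta$ and $\sP_{a'}(E)<\eta$.
\end{itemize}
\end{proposition}

A large independent sample of $\sP$ is an admissible data set with high probability. All our examples are obtained from this proposition, so none of them depends on an exact relation among the data. The first one concerns the solutions of the system, however they are computed.

\begin{theorem}\label{thm:missed}
For every $\delta>0$ there are product measures $\sP_1,\sP_2$ on some $\cS^D$ and a set $E$ with $\sP_1(E)>1-\delta$ and $\sP_2(E)<\delta$, such that the following holds. For every data set with empirical law sufficiently close to $\frac12(\sP_1+\sP_2)$, every solution of \eqref{eq:MFG} with $K=2$ satisfies
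\[
|\sE_1[\gamma_k]-\sE_2[\gamma_k]|<\delta,\qquad k=1,2.
\]
\end{theorem}

\begin{proof}
Take two classes of mass $1/2$, with $\varphi_1=-\varphi_2=1$ and $\beta_1=-\beta_2=2+2|\kappa|$. Apply Proposition \ref{prop:reduction} with $\eta=\min(\delta/2,1/4)$; part (iii) gives $E$. We have $u=(\bar w_1-\bar w_2)/2$, $b=\beta_1u$ and $|u|\le\min(\alpha,1-\alpha)\le2\alpha(1-\alpha)$. Therefore
\[
\Delta_a=u\Big(\varphi_a+2+2|\kappa|-\kappa u\frac{1-2\alpha}{\alpha(1-\alpha)}\Big),
\]
where the bracket is at least $1$ for both classes. Suppose that a fixed point of $\Gamma$ has $|u|\ge\eta$. Then part (i) applies, and $\bar w_1,\bar w_2$ are both larger than $1-\eta$ or both smaller than $\eta$. This gives $|u|<\eta/2$, a contradiction. Hence $|\bar w_1-\bar w_2|<2\eta$.
\end{proof}

\begin{remark}
For the costs of Remark \ref{rem:quadratic}, the factors of $\sP_1$ and $\sP_2$ can be taken in the range of $\Phi$, so the model is able to represent the true mixture exactly. Indeed, $\Phi$ fixes the uniform distribution, and its differential there is a positive multiple of the identity. So the range contains a neighbourhood of that point in which $v\cdot\partial_v\psi>0$ for all tangent vectors $v\ne0$. The analytic form $\theta\cdot d\psi(\theta)$ does not vanish identically, by Lemma \ref{lem:Q}, hence it does not vanish identically in this neighbourhood. The densities $\rho_0,\rho_1$ of that lemma can then be supported there.
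\end{remark}

We now turn to the algorithm of \cite{accd}, and denote by $\alpha_1^{(h)}=\hE[w^{(h)}]$ the weight of the first population at iteration $h$.

\begin{theorem}\label{thm:weights}
Let $(\omega_h)_{h\ge2}$ be an eventually periodic sequence in $[0,1]$ and let $\delta>0$. There is a data set on which the iteration \eqref{eq:scheme} with $s_h=1$ satisfies
\[
|\alpha_1^{(h)}-\omega_h|<\delta\qquad\text{for all }h\ge2,
\]
with probability at least $1-\delta$ over the random guess and up to an exchange of labels.
\end{theorem}

\begin{proof}
Perturb the terms of the preperiod and of one period by less than $\delta/2$, so that they become distinct points of $(0,1)$. Add one further point, and order all of them as
\[
0=t_0<t_1<\dots<t_n<t_{n+1}=1.
\]
Let $t_{j_*}$ be the added point and $I=\{1,\dots,n\}\setminus\{j_*\}$. There are a map $f:I\to I$ and an orbit $j_{h+1}=f(j_h)$, $h\ge2$, with $|t_{j_h}-\omega_h|<\delta/2$.

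Take classes $a=1,\dots,n+1$ with masses $m_a=t_a-t_{a-1}$ and real positions $\varphi_1>\dots>\varphi_{n+1}$ with mean zero. For $1\le j\le n$ set
\[
B_j=\{1,\dots,j\},\qquad u_j=\sum_{a\le j}m_a\varphi_a>0,\qquad z_j=\tfrac12(\varphi_j+\varphi_{j+1}).
\]
Thus $\varphi_a-z_j$ is positive on $B_j$ and negative outside. For $j\in I$ define
\[
b_j=\kappa u_j^2\frac{1-2t_j}{t_j(1-t_j)}-u_jz_{f(j)},
\]
and choose the remaining number $b_{j_*}$ so that
\[
\sum_{j=1}^nb_j(\varphi_j-\varphi_{j+1})=-z_{j_2}\sum_am_a\varphi_a^2.
\]
With $b_0=b_{n+1}=0$, the rewards $\beta_a=(b_a-b_{a-1})/m_a$ complete a design. From \eqref{eq:preference}, and from a summation by parts in \eqref{eq:ea},
\[
\Delta_a(\mathbf 1_{B_j})=u_j(\varphi_a-z_{f(j)})\quad(j\in I),\qquad e_a=(\varphi_a-z_{j_2})\sum_{a'}m_{a'}\varphi_{a'}^2.
\]
In particular $p_{B_{j_2}}=1/2$.

Apply Proposition \ref{prop:reduction} with $B=B_{j_2}$ and a small $\eta<\delta/4$. Distances in $[0,1]^\cA$ are taken in the maximum norm. By part (i) and the continuity of $\Delta_a$, if $\bar w$ is within $\eta$ of $\mathbf 1_{B_j}$ with $j\in I$, then $\overline{\Gamma(w)}$ is within $\eta$ of $\mathbf 1_{B_{f(j)}}$. By part (ii) and induction, with probability at least $1-\eta$ the vector $\bar w^{(h)}$ is within $\eta$ of $\mathbf 1_{B_{j_h}}$ for all $h\ge2$. Then $|\alpha(\bar w^{(h)})-t_{j_h}|<\delta/4$. It remains to take the empirical law within $\delta/4$ of $\sP$ in total variation.
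\end{proof}

\section{Non convergence of the damped algorithms and of fictitious play}\label{sec:relaxed}

Oscillations of a fixed point iteration can often be removed by damping. To rule this out we need to prescribe the action of $\Gamma$ on several \emph{linear} observables, since these commute with the averaging in \eqref{eq:scheme}. To a continuous function $g:\R^n\to\R$ we associate the map
\[
\cG(y_1,\dots,y_n)=(y_2,\dots,y_n,g(y)),
\]
whose orbits are the solutions of the recurrence $y_{h+n}=g(y_h,\dots,y_{h+n-1})$.

\begin{theorem}\label{thm:universal}
Let $g:\R^n\to\R$ be continuous, $\Omega\subset\R^n$ compact, $y^*\in\R^n$ and $\delta>0$. There are a data set, a relatively open convex set $W$ of states with $\Gamma(W)\subset W$, and a linear map $Y$ from states to $\R^n$, such that
\begin{equation}\label{eq:simulation}
|Y\Gamma(w)-\cG(Yw)|\le\delta\qquad\text{whenever }w\in W\text{ and }Yw\in\Omega.
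\end{equation}
Moreover, with probability at least $1-\delta$ over the random guess and up to an exchange of labels, $\Gamma(w^{(1)})\in W$ and $|Y\Gamma(w^{(1)})-y^*|\le\delta$.
\end{theorem}

On this event, for all steps with $s_1=1$, the states $w^{(h)}$, $h\ge2$, remain in $W$, and $y^{(h)}=Yw^{(h)}$ satisfies
\begin{equation}\label{eq:euler}
y^{(h+1)}=(1-s_h)y^{(h)}+s_h\big(\cG(y^{(h)})+E_h\big),\qquad|E_h|\le\delta,
\end{equation}
whenever $y^{(h)}\in\Omega$. So fictitious play is a perturbed Euler scheme for $\dot y=\cG(y)-y$. Since there $y_j=(1+d/dt)^{j-1}y_1$, this system is a general autonomous scalar differential equation of order $n$.

We first put $\cG$ in a form where the coordinates interact through one scalar only. This is the usual passage between the companion form and the diagonal form of a controllable system. For a polynomial $p(z)=\sum_{i<n}p_iz^i$ write $p[y]=\sum_ip_iy_{i+1}$, so that $p[\cG(y)]=(zp)[y]$ if $\deg p\le n-2$. Let $A(z)=\prod_{j=1}^{n-1}(z-j)$ and define $X=Jy$ by
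\[
X_j=j\,\frac{A}{z-j}[y]\quad(j<n),\qquad X_n=A[y].
\]
These $n$ polynomials are linearly independent, so $J$ is invertible. The identity $zA/(z-j)=A+jA/(z-j)$ shows that $\widetilde\cG=J\circ\cG\circ J^{-1}$ satisfies
\begin{equation}\label{eq:diagonal}
\widetilde\cG_j(X)=j(X_j+X_n),\qquad j<n.
\end{equation}
We write $X=(X',X_n)$ with $X'\in\R^{n-1}$.

A \emph{unit} is a quadruple $(\mu_i,f_i,z_i,\chi_i)\in[0,\infty)\times\R^{n-1}\times\R\times\R$, and its \emph{input} at $X$ is $z_i+f_i\cdot X'+X_n$. Given a margin $\eta_0>0$, numbers $\bar w_i\in[0,1]$ are \emph{admissible} at $X$ if $\bar w_i=1$ when the input is at least $\eta_0$, and $\bar w_i=0$ when it is at most $-\eta_0$. The next lemma is a variant of the universal approximation theorem for neural networks \cite{hsw}.

\begin{lemma}\label{lem:network}
Let $X^*=Jy^*$. For every $\delta'>0$ there are finitely many units and a margin $\eta_0>0$ such that
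\[
\Big|X^*+\sum_i\bar w_i(\mu_if_i,\chi_i)-\widetilde\cG(X)\Big|\le\delta'
\]
for all $X\in J\Omega$ and all $(\bar w_i)$ admissible at $X$.
\end{lemma}

\begin{proof}
Call a map on $J\Omega$ realizable if, for every $\delta'$, it is approximated in this sense by a sum $\sum_i\bar w_i(\mu_if_i,\chi_i)$. Sums and uniform limits of realizable maps are realizable. Constants are realizable, by one unit with $\mu=1$ and $z$ large.

Fix $f\in\R^{n-1}$ and a fine uniform grid $t_0<\dots<t_l$ on an interval containing the values of $f\cdot X'+X_n$. Take units with $f_i=f$ and $z_i=-t_i$ for $1\le i\le l$, and a margin smaller than half the mesh, so that at most one $\bar w_i$ is undetermined. If $H$ is continuous, the choice $\mu_i=0$, $\chi_i=H(t_i)-H(t_{i-1})$ realizes $(0,H(f\cdot X'+X_n))$ up to a constant. If $f$ is the $j$-th coordinate vector, the choice $\mu_i=j(t_i-t_{i-1})$, $\chi_i=0$ realizes $(j(X_j+X_n)f,0)$ up to a constant.

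The second choice gives the components \eqref{eq:diagonal}. The functions $\exp(s(f\cdot X'+X_n))$, with $s>0$ and $f\in\R^{n-1}$, span an algebra that separates points and vanishes nowhere. By the Stone-Weierstrass theorem, the first choice gives $(0,\widetilde\cG_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix a small $\delta'$ and take the units of Lemma \ref{lem:network}. We define a design with positions in $\R\times\R^{n-1}$, depending on a large number $R$. It has a light class for each unit $i$ and three heavy classes I, II, III:
\[
\begin{array}{c|ccc}
a&m_a&\varphi_a&\beta_a\\ \hline
\mathrm{I}&1/2&(2R,\ 2R^{-2}(X^*)')&2X^*_n\\
\mathrm{II}&1/4&(-R,\ 0)&-R^2\\
i&R^{-4}(\mu_i+R^{-1})&(z_i/R,\ R^2f_i)&\chi_i/m_i
\end{array}
\]
The data of the class III are determined by \eqref{eq:centered}, which gives
\[
m_{\rm III}=\tfrac14+O(R^{-4}),\qquad\varphi_{\rm III}=(-3R,0)+O(R^{-2}),\qquad\beta_{\rm III}=R^2+O(1).
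\]
Write $u=(u^0,u')$ and define the linear map $X(\bar w)=(R^2u',b)$.

\textit{Step 1: the preferences.} Let $\mathcal F$ be the face of $[0,1]^\cA$ where $\bar w_{\rm I}=1$ and $\bar w_{\rm II}=\bar w_{\rm III}=0$. Uniformly on $\mathcal F$ we have $\alpha=\frac12+O(R^{-4})$, $u^0=R+O(R^{-5})$ and
\begin{equation}\label{eq:X}
X(\bar w)=X^*+\sum_i\bar w_i(\mu_if_i,\chi_i)+O(R^{-1}).
\end{equation}
The last term of \eqref{eq:preference} is therefore $O(R^{-2})$. With $X=X(\bar w)$, we get
\begin{gather*}
\Delta_{\rm I}=2R^2+O(1),\qquad\Delta_{\rm II}=-R^2+O(1),\qquad\Delta_{\rm III}=-3R^2+O(1),\\
\Delta_i=z_i+f_i\cdot X'+X_n+O(R^{-2}).
\end{gather*}

\textit{Step 2: the random guess.} The first diagonal entry of the matrix $\sum_am_a\varphi_a\varphi_a^{t}$ is $\frac92R^2+O(1)$, and all its other entries are $O(1)$. Moreover
\[
\sum_am_a\beta_a\varphi_a=\big(\tfrac14R^3-\tfrac34R^3,\,0\big)+O(R^2).
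\]
By \eqref{eq:ea}, $R^{-3}e_a$ converges to $(\frac{17}2,0)$ for the class I, to $(-5,0)$ for II, to $(-14,0)$ for III, and to $(-\frac12,0)$ for each unit. Hence $p_B\to1/2$ for $B=\{\mathrm I\}$. Note also that $X(\mathbf 1_B)=X^*$.

\textit{Step 3: conclusion.} Fix $R$ large and then $\eta<\eta_0/2$ small. Apply Proposition \ref{prop:reduction} with $B=\{\mathrm I\}$, and set
\[
W=\{w:\ \bar w_{\rm I}>1-\eta,\ \bar w_{\rm II}<\eta,\ \bar w_{\rm III}<\eta\},\qquad Yw=J^{-1}X(\bar w).
\]
For $w\in W$ the vector $\bar w$ is within $\eta$ of $\mathcal F$. By Step 1 and uniform continuity we may assume that $\Delta_{\rm I}\ge1$, that $\Delta_{\rm II},\Delta_{\rm III}\le-1$, and that each $\Delta_i$ differs from the input of the unit at $X(\bar w)$ by at most $\eta_0/2$. Part (i) of the proposition shows that $\Gamma(w)\in W$. It also shows that $\overline{\Gamma(w)}$ is within $\eta$ of a point of $\mathcal F$ whose unit coordinates are admissible at $X(\bar w)$. By \eqref{eq:X} and Lemma \ref{lem:network}, if $Yw\in\Omega$ then
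\[
\big|X(\overline{\Gamma(w)})-\widetilde\cG(X(\bar w))\big|\le\delta'+O(R^{-1})+C_R\,\eta,
\]
where $C_R$ is the norm of the linear map $X$. Choosing $\delta'$, $R$ and $\eta$ in this order, we obtain \eqref{eq:simulation}. The last assertion follows from Step 2 and part (ii) of the proposition.
\end{proof}

It remains to find a recurrence with a region that contains no fixed point and traps \eqref{eq:euler} for all steps.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $n=2$ and $g_0(y)=4y_2-5y_1$, and let $g$ be the truncation of $g_0$ to $[-1,1]$. Introduce the complex coordinate $z(y)=y_2-(2-\mathrm i)y_1$, whose modulus is a norm on $\R^2$. Where $g=g_0$ we have $z(\cG(y))=(2+\mathrm i)z(y)$. Everywhere $g=\sigma g_0$ with $\sigma=\sigma(y)\in(0,1]$, and $y_1g_0-y_2^2=-|z|^2$. Hence, for $y\ne0$,
\begin{equation}\label{eq:rotation}
\det(y,\cG(y))=-\sigma|z(y)|^2-(1-\sigma)y_2^2<0.
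\end{equation}

Let $\mathcal Q=[-3,3]\times[-2,2]$, so that $\cG(\mathcal Q)\subset[-2,2]\times[-1,1]$. Fix $r_0\in(0,1)$ such that $g=g_0$ when $|z|\le r_0$. By \eqref{eq:rotation}, the segment from $y\neq0$ to $\cG(y)$ does not contain the origin. By compactness there is $r_1\in(0,r_0)$ such that $|z|\ge2r_1$ on this segment whenever $y\in\mathcal Q$ and $|z(y)|\ge r_0$. Set
\[
\Omega=\{y\in\mathcal Q:\ |z(y)|\ge r_1\},\qquad y^*=(0,1).
\]
Decreasing $\delta$, we may assume that $\delta\le1$, that $|z(E)|\le r_1$ for $|E|\le\delta$, and that the closed ball of radius $\delta$ about $y^*$ lies in the interior of $\Omega$. By \eqref{eq:rotation} we may also assume that $|\cG(y)-y|\ge2\delta$ on $\Omega$.

Let $y\in\Omega$, $s\in[0,1]$, $|E|\le\delta$ and $y^+=(1-s)y+s(\cG(y)+E)$. Then $y^+\in\mathcal Q$ by convexity. If $|z(y)|\ge r_0$, then $|z(y^+)|\ge2r_1-r_1$. Otherwise
\[
|z(y^+)|\ge|1+s+\mathrm is|\,|z(y)|-sr_1\ge r_1.
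\]
Thus $y^+\in\Omega$ in both cases.

Apply Theorem \ref{thm:universal}. With probability at least $1-\delta$ we have $w^{(2)}\in W$ and $y^{(2)}\in\Omega$. By \eqref{eq:euler}, $y^{(h)}\in\Omega$ for all $h\ge2$, whatever the steps. Then \eqref{eq:simulation} gives $|Y(\Gamma(w^{(h)})-w^{(h)})|\ge\delta$. Since $Y$ is linear and the residual is a norm of $\Gamma(w)-w$, the residual is bounded below by a positive constant that depends only on $Y$, $\delta$ and the data set.
\end{proof}

\begin{remark}
The condition $s_1=1$ serves only to reach $W$ from a random guess. Take instead as initial guess the parameters determined by $w^{(1)}$ on the event above, or any sufficiently close parameters. Then the first state already lies in $W\cap Y^{-1}\Omega$. So there is an open set of initial guesses from which \eqref{eq:scheme} fails to approach a solution for every sequence of steps.
\end{remark}

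\begin{remark}
The dimension and the size of our data sets come from limit arguments, and we have not tried to estimate them. The results exclude any general convergence theorem outside the likelihood case. They do not contradict the convergence observed in \cite{accd} on particular databases.
\end{remark}

\appendix
\section{Realization of a design by a data set}\label{sec:appendix}

In this section we prove Proposition \ref{prop:reduction}. Since $\psi$ is only continuous, we average it. Let $\rho$ be a smooth probability density with compact support in $\mS^\circ$, and let $v\in\R^S$ satisfy $\sum_iv_i=0$. For small $s,t$ set
\begin{equation}\label{eq:Q}
\begin{split}
Q(s,t)&=\int\rho(\theta)\,(\theta+sv)\cdot\psi(\theta+tv)\,d\theta\\
&=\int\rho(\theta-tv)\,(\theta+(s-t)v)\cdot\psi(\theta)\,d\theta.
\end{split}
\end{equation}
The second expression shows that $Q$ is smooth near the origin. The assumptions on the costs enter only through the following lemma.

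\begin{lemma}\label{lem:Q}
There are pairs $(\rho_0,v_0)$ and $(\rho_1,v_1)$ whose functions \eqref{eq:Q} satisfy $\partial_2Q_0(0,0)=1$ and $\partial_1\partial_2Q_1(0,0)=1/2$.
\end{lemma}

\begin{proof}
Since $v$ can be multiplied by any real number, it is enough to obtain $\partial_2Q_0(0,0)\ne0$ and $\partial_1\partial_2Q_1(0,0)>0$.

We have $\partial_1\partial_2Q(0,0)=-\int\partial_v\rho\;v\cdot\psi$. If this is never positive, then $\partial_v(v\cdot\psi)\le0$ in the sense of distributions for every $v$. So $v\cdot\psi$ is nonincreasing in the direction $v$, and the costs are not separating.

Let $U(\theta)=\theta\cdot\psi(\theta)$. We have $\partial_2Q(0,0)=-\int(U\,\partial_v\rho+\rho\,v\cdot\psi)$. Suppose that this always vanishes. Then $\partial_vU=v\cdot\psi$ in the sense of distributions, so $U\in C^1(\mS^\circ)$. Extend $\Phi$ and $\psi$ to the open positive orthant by homogeneity of degree zero, and $U$ by homogeneity of degree one. By Euler's identity, $\nabla U=\psi$. Thus $U$ is a classical solution of the Hamilton-Jacobi equation $\sum_ie^{\partial_iU}=1$, and we use its characteristics to show that the costs are of likelihood type.

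Let $\cH(p)=\sum_ip_i\log p_i$. Gibbs' inequality gives $p\cdot\nabla U\le\cH(p)$ for $p\in\mS$, hence
\begin{equation}\label{eq:subsolution}
U(y+tp)\le U(y)+t\cH(p),\qquad t\ge0.
\end{equation}
Fix $\theta\in\mS^\circ$. By Peano's theorem, the problem $\dot y=\Phi(y)$, $y(0)=\theta$, has a solution on $[0,\infty)$. Let $\bar p$ be the average of $\Phi(y(s))$ on $[0,t]$. By \eqref{eq:subsolution},
\[
\int_0^t\cH(\Phi(y(s)))\,ds=U(\theta+t\bar p)-U(\theta)\le t\cH(\bar p).
\]
Since $\cH$ is strictly convex, Jensen's inequality forces $\Phi(y(s))$ to be constant. So $\Phi(\theta+tp)=p$ for $p=\Phi(\theta)$ and all $t\ge0$. Letting $t\to\infty$ we get $\Phi(p)=p$, and thus $U(p)=\cH(p)$. For $\theta'\in\mS^\circ$, inequality \eqref{eq:subsolution} now gives
\[
U(\theta')\ge t\big(U(p+\theta'/t)-U(p)\big)\ \longrightarrow\ \theta'\cdot\psi(p)=\theta'\cdot\psi(\theta)\qquad(t\to\infty).
\]
By continuity $\theta'\cdot\psi(\theta')\ge\theta'\cdot\psi(\theta)$ on $\mS\times\mS$, contrary to our assumption.
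\end{proof}

We fix these two pairs and define
\begin{equation}\label{eq:kappa}
\kappa=-\partial_2^2Q_1(0,0).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
The construction has three parameters, to be chosen in this order: a small $t>0$, a large $L$, and a large integer $M$. Until Step 4 the map $\Gamma$ is computed with $\sP$ in place of the empirical law.

\textit{Step 1: the measures.} For $l=0,1$, fix a sequence in the support of $\rho_l$ whose empirical measures converge weakly to $\rho_l$. We divide the coordinates into blocks. The base points $\vartheta^d$ of a block are the initial terms of one of the two sequences. Under $\sP_a$ the coordinates are independent, and $x^d$ has the law $q_a^d$ given below:
\[
\begin{array}{l|ccc}
\text{block}&\text{length}&\text{base points}&q_a^d\\ \hline
(j,\pm),\ 1\le j\le r&\lceil M/t^2\rceil&\rho_1&\vartheta^d\pm t\varphi_a^jv_1\\
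\text{reward}&\lceil M/t\rceil&\rho_0&\vartheta^d+t\beta_av_0\\
\text{neutral}&\lceil ML\rceil&&\text{uniform}
\end{array}
\]
For $t$ small all these vectors lie in $\mS^\circ$. The neutral block will be used in Step 3 to make the first state almost independent of the class.

For a probability $\nu$ on $\cA$, let $\varphi_\nu$, $\beta_\nu$ and $q^d_\nu$ be the averages of $\varphi_a$, $\beta_a$ and $q_a^d$ with respect to $\nu$. Define
\begin{align*}
\ell_a^t(\nu)={}&t^{-2}\sum_{j,\pm}\big[Q_1(\pm t\varphi_a^j,\pm t\varphi_\nu^j)-Q_1(\pm t\varphi_a^j,0)\big]\\
&+t^{-1}\big[Q_0(t\beta_a,t\beta_\nu)-Q_0(t\beta_a,0)\big].
\end{align*}
In the first line the terms of first order cancel between the two signs. By Taylor's formula and Lemma \ref{lem:Q}, as $t\to0$,
\begin{equation}\label{eq:limit_score}
\ell_a^t(\nu)\longrightarrow\ell_a(\nu)=\varphi_a\cdot\varphi_\nu-\kappa|\varphi_\nu|^2+\beta_\nu
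\end{equation}
in $C^1$ with respect to $\nu$. Given $\bar w$ with $0<\alpha<1$, the compositions of the two populations are
\[
\nu_1(a)=\frac{m_a\bar w_a}{\alpha},\qquad\nu_2(a)=\frac{m_a(1-\bar w_a)}{1-\alpha}.
\]
By \eqref{eq:centered}, $\varphi_{\nu_1}=u/\alpha$ and $\varphi_{\nu_2}=-u/(1-\alpha)$, and the same holds for $\beta$ with $b$ in place of $u$. Therefore
\begin{equation}\label{eq:difference}
\ell_a(\nu_1)-\ell_a(\nu_2)=\frac{\Delta_a(\bar w)}{\alpha(1-\alpha)}.
\end{equation}
We write $d_a^t(\bar w)=\ell_a^t(\nu_1)-\ell_a^t(\nu_2)$.

\textit{Step 2: one iteration.} Fix $t$, $L$ and $\eta'>0$. We claim that, as $M\to\infty$, uniformly over the states with $\eta'\le\alpha\le1-\eta'$,
\begin{equation}\label{eq:hard}
\overline{\Gamma(w)}_a\to1\ \text{ if }d^t_a(\bar w)\ge\eta',\qquad\overline{\Gamma(w)}_a\to0\ \text{ if }d_a^t(\bar w)\le-\eta'.
\end{equation}
The frequencies of the first population are
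\[
\theta_1^d=q_{\nu_1}^d+\frac1\alpha\sum_am_a\Cov_a(w,T_{x^d}).
\]
For fixed $a$ and $i$, the centered indicators of the events $\{x^d=i\}$, $d=1,\dots,D$, are orthogonal in $L^2(\sP_a)$ and have norm at most one. Bessel's inequality, applied to $w$ and to $1-w$, gives
\[
\sum_{d=1}^D|\theta_k^d-q_{\nu_k}^d|^2\le S/(\eta')^2,\qquad k=1,2.
\]
Since $D=O(M)$ and $\psi$ is bounded and uniformly continuous, it follows that $\sum_d|\psi(\theta_k^d)-\psi(q_{\nu_k}^d)|=o(M)$, uniformly in $w$. Now $\Gamma(w)=1/(1+e^{-\Lambda})$, where
\[
\Lambda(x)=\log\frac\alpha{1-\alpha}+\sum_dT_{x^d}\cdot\big(\psi(\theta_1^d)-\psi(\theta_2^d)\big).
\]
Hence
\[
\frac1M\sE_a[\Lambda]=\frac1M\sum_dq_a^d\cdot\big(\psi(q^d_{\nu_1})-\psi(q^d_{\nu_2})\big)+o(1)=d_a^t(\bar w)+o(1).
\]
In the last equality the neutral block contributes nothing. On the other blocks we used the weak convergence of the base points, which is uniform over the equicontinuous family of integrands. Under $\sP_a$, the sum in $\Lambda$ consists of $O(M)$ independent bounded terms, so its variance is $O(M)$. Chebyshev's inequality proves \eqref{eq:hard}.

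\textit{Step 3: the random guess.} Here $w^{(1)}=1/(1+e^{-\Lambda^0})$, with
\[
\Lambda^0(x)=\sum_d\xi^d(x^d),\qquad\xi^d=\log(\pi_1^d)^{(0)}-\log(\pi_2^d)^{(0)}.
\]
The vectors $\xi^d$ are independent, identically distributed and centered, with finite third moments. Since the law of the guess has a density, $v\cdot\xi^d$ has positive variance for every $v\ne0$ with $\sum_iv_i=0$.

Let $M\to\infty$ with $t$ and $L$ fixed. By Lyapunov's central limit theorem, the numbers $M^{-1/2}\sE_a[\Lambda^0]=M^{-1/2}\sum_dq_a^d\cdot\xi^d$ converge jointly in law to
\[
\sqrt L\,Z_0+Z_a,\qquad Z_a=Z'+\varphi_a\cdot\zeta+\sqrt t\,\beta_a\zeta'.
\]
The term $\sqrt LZ_0$ comes from the neutral block, and $Z'$ from the base points. The vector $(Z_0,Z',\zeta,\zeta')$ is centered Gaussian, with a law that does not depend on $L$. The variables $\zeta^1,\dots,\zeta^r,\zeta'$ come from different blocks and are independent. Each $\zeta^j$ has variance $2\,\mathbb E(v_1\cdot\xi^1)^2>0$, and $\zeta'$ has variance $\mathbb E(v_0\cdot\xi^1)^2$. In particular the law of $(\zeta,\zeta')$ does not depend on $t$.

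By the law of large numbers, the variance of $\Lambda^0$ under $\sP_a$, divided by $M$, converges in probability to $L\sigma_0^2+\sigma_a^2$, where $\sigma_0>0$ and $\sigma_a$ do not depend on $L$. Moreover $M^{-1}\sum_d|\xi^d|^3$ is bounded in probability. We apply the Berry-Esseen theorem under $\sP_a$, conditionally on the guess. It shows that $|\Lambda^0|$ is large with $\sP_a$-probability close to one, and that $\bar w^{(1)}$ converges in law to the vector
\[
\bar w^L_a=\Psi\left(\frac{\sqrt LZ_0+Z_a}{\sqrt{L\sigma_0^2+\sigma_a^2}}\right),
\]
where $\Psi$ is the standard normal distribution function.

Next let $L\to\infty$. Almost surely,
\[
\bar w_a^L=\Psi(Z_0/\sigma_0)+\frac{\Psi'(Z_0/\sigma_0)}{\sigma_0\sqrt L}\,Z_a+O(L^{-1}).
\]
The corresponding compositions $\nu_1,\nu_2$ both tend to $m=(m_a)$. From the identity $\nu_1(a)-\nu_2(a)=m_a(\bar w_a-\alpha)/(\alpha(1-\alpha))$ and from \eqref{eq:centered},
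\[
\sqrt L\,(\nu_1-\nu_2)\longrightarrow C\dot\nu^t,\qquad\dot\nu^t(a)=m_a(\varphi_a\cdot\zeta+\sqrt t\,\beta_a\zeta'),
\]
with a random factor $C>0$. Consequently $\sqrt L\,d_a^t(\bar w^L)\to C\,D\ell_a^t(m)[\dot\nu^t]$.

Finally let $t\to0$. By \eqref{eq:limit_score} and $\varphi_m=0$, we have $D\ell_a^t(m)[\dot\nu^t]\to e_a\cdot\zeta$ for every value of $(\zeta,\zeta')$.

\textit{Step 4: choice of the parameters.} Say that a vector in $\R^\cA$ \emph{splits} $B$ if it, or its opposite, is positive on $B$ and negative outside $B$. The vector $(e_a\cdot\zeta)_a$ splits $B$ with probability $2p_B$. Choose $t$ so small that $|\ell^t_a-\ell_a|\le\eta/4$ for all $a$, and that $(D\ell_a^t(m)[\dot\nu^t])_a$ splits $B$ with probability greater than $2p_B-\eta/3$. Then choose $L$ large and $\eta'<\eta/2$ small, so that $\bar w^L$ belongs with probability greater than $2p_B-2\eta/3$ to the relatively open set
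\[
\mathcal O=\big\{\bar w:\ \eta'<\alpha<1-\eta',\ \ (d_a^t(\bar w))_a\text{ splits }B,\ \ \min_a|d_a^t(\bar w)|>\eta'\big\}.
\]
By the convergence in law, $\bar w^{(1)}\in\mathcal O$ with probability at least $2p_B-\eta$ for all large $M$.

Take $M$ so large that, in addition, the limits in \eqref{eq:hard} are attained within $\eta/2$. This gives (ii), with $\eta/2$ in the estimate. If $\Delta_a(\bar w)\ge\eta$, then $d_a^t(\bar w)\ge\eta/2$ by \eqref{eq:difference}, and symmetrically if $\Delta_a(\bar w)\le-\eta$. This gives (i), again with $\eta/2$ in the conclusion. If $\varphi^j_a\ne\varphi^j_{a'}$, the expected frequencies of the symbols in the block $(j,+)$ under $\sP_a$ and $\sP_{a'}$ differ by the fixed nonzero vector $t(\varphi_a^j-\varphi_{a'}^j)v_1$. So (iii) holds for large $M$ by Chebyshev's inequality.

Now $D$ is fixed. The map $\Gamma$ depends continuously on the law of the data at $\sP$, uniformly over the compact set of states with $\eta'\le\alpha(\bar w)\le1-\eta'$. The function $w^{(1)}$ on $\cS^D$ does not depend on the data. Hence (i) and (ii) hold as stated for every empirical law sufficiently close to $\sP$.
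\end{proof}

\end{document}
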